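# Geometric Frequency Patterns in Multi-Frequency Interferometry Ranging: Every Transcendental Ratio Attains the Shannon Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-frequency interferometry (MFI) infers a range from phases known only modulo one cycle. Its classical frequency pattern is a geometric series, in which the range $x$ is observed through $\beta x,\beta^2x,\dots$ modulo one. This paper finds the noise threshold of that pattern for every real ratio with $|\beta|>1$ and every i.i.d. phase noise of finite capacity $C$. The information per frequency tends to $\min\{\log|\beta|,C_\beta\}$, where $C_\beta\le C$ depends only on the noise and on the polynomial relations satisfied by $\beta$. The infinite sequence of phases determines $x$ almost surely if $\log|\beta|<C_\beta$, and does not if $\log|\beta|>C_\beta$. For every transcendental ratio $C_\beta=C$, so the threshold is the Shannon limit. Under wrapped Gaussian noise, every algebraic ratio falls short of that limit. The proof rests on a multiscale inequality for mutual information and needs no Diophantine condition. For noise with a positive Lipschitz density and no shorter period, we then add a small fraction of prime-based guard frequencies. This gives a closed-form design in a fixed band, with range exponent arbitrarily close to $C$ and exponentially small outlier probability. The estimator uses exhaustive search.

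## I. Introduction

An MFI system measures the phase of a delayed signal at several frequencies and combines the results into one range estimate. Wei and Qi [1] judge a frequency pattern by three quantities:

- the range over which it is unambiguous;
- the probability of an outlier, that is, an estimate outside the main lobe;
- the mean squared error (MSE) inside the main lobe.

They leave open the suppression of outliers by a design that involves no search.

How much range can be bought with one more noisy phase? By Fano's inequality, each frequency multiplies the ratio of range to resolution by at most $e^C$ in the long run, where $C$ is the capacity of one phase measurement. A geometric series with ratio $\beta$ tries to multiply it by $|\beta|$. This paper determines when the attempt succeeds.

### A. Related work

Towers, Towers and Jones [2] derived the geometric series as the best pattern for unwrapping one stage at a time. Wei and Qi [1] pointed out that each stage discards most of the available information. They later combined a geometric pattern with a refined stagewise estimator [3]. Other designs use random frequencies [4], numerical selection of wavelengths [5], or the robust Chinese remainder theorem, whose tradeoff under bounded errors is studied in [6]. These works do not determine what the geometric pattern can achieve when all phases are used jointly.

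For integer $\beta$, the sequence $\beta^ix \bmod 1$ is an orbit of a chaotic map. Such orbits were used as analog codes by Chen and Wornell [7] and by Vaishampayan and Costa [8]. Hen and Merhav [9] bounded the threshold signal-to-noise ratio of chaotic systems from below in terms of the Lyapunov exponent. In our setting this corresponds to the necessary condition $\log|\beta|\le C$. Lalley [10] showed that homoclinic pairs can prevent recovery at every level of Gaussian noise. We know of no earlier proof that any specified ratio attains the capacity bound.

The closest mathematical precedent concerns self-similar measures. Hochman [11] proved a dimension formula for them under exponential separation, using an inverse theorem for entropy. Varjú [12] treated Bernoulli convolutions for all transcendental parameters. Kittle and Kogler [13] and, independently, [14] recently removed the separation assumption on the line.

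Our formula has the same shape as theirs, and we borrow their strategy: uncertainty present at every scale forces a gain in entropy, unless the entropy is already saturated. Measuring that uncertainty by conditional variances is also an idea used in [13]. Our object, however, is a random posterior distribution, which is not a self-similar measure. None of those theorems is used below.

### B. Our work

Theorem 1 gives the information rate and the threshold for exact recovery, for every ratio and every i.i.d. noise of finite capacity. Recovery exactly at the threshold is left undecided. For transcendental $\beta$ the threshold is $\log|\beta|=C$. For example, $x$ can be recovered from noisy values of $ex,e^2x,e^3x,\dots$ modulo one whenever a measurement has capacity above one nat.

The difficulty is that a transcendental number may be extremely close to algebraic numbers. A block of $n$ phases then looks independent only when the range is enormous, with no bound in terms of $n$. Theorem 2 overcomes this with an inequality whose constants do not depend on the number of scales involved.

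Proposition 1 and Corollary 1 treat algebraic ratios. Theorem 3 turns Theorem 1 into a finite design in a fixed band, for positive Lipschitz noise densities with no shorter period. It answers the design question of [1] in the limit of many frequencies.

*Notation:* Logarithms are natural and $\mathbb T=\mathbb R/\mathbb Z$. The fractional part of $t$ is $\{t\}$, and its distance to the nearest integer is $\|t\|$. We write $I$, $H$, $h$ and $\mathrm{KL}$ for mutual information, entropy, differential entropy and relative entropy. The variable $U_\ell$ is uniform on $[0,\ell)$, and $Y_1^n=(Y_1,\dots,Y_n)$. The speed of light is $c$. Throughout, $b=|\beta|>1$.

## II. Problem Formulation and Performance Analysis

### A. System model

Phases are measured in cycles. With frequencies $f_0\beta^i$, range $q$ and $x=f_0q/c$, the observations are

$$Y_i(x)=(\beta^ix+Z_i \bmod 1,\;S_i).\tag{1}$$

The pairs $(Z_i,S_i)$ are i.i.d. Here $Z_i\in\mathbb T$ is the phase error, and $S_i$ is optional side information in a standard Borel space $\mathcal S$. We assume that $Z$ has a conditional density $p(z|s)$ and that

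$$C=\mathbf E\log p(Z|S)<\infty .$$

Wrapped Gaussian noise is an example. So is a unit phasor in complex Gaussian noise, with $S$ the received amplitude. The noise is called *regular* if there is a $\Lambda$ such that $\log p(\cdot|s)$ is $\Lambda$-Lipschitz on $\mathbb T$ for all $s$.

Only indices $i\ge1$ are measured. The indices $i\le0$ are a device for the proofs. The first $n$ frequencies can be rescaled to fit any band and read as signed offsets from a reference of known phase. Section III dispenses with that known phase.

Give $\Omega=(\mathbb T\times\mathcal S)^n$ the product of Lebesgue measure and the law of $S$. For a density $u$ on $\Omega$, put $\operatorname{Ent}u=\int u\log u$. If a random phase vector $\Theta\in\mathbb T^n$ produces the output density $u$, then

$$I\big(\Theta;(\Theta_i+Z_i,S_i)_{i\le n}\big)=nC-\operatorname{Ent}u.\tag{2}$$

Thus $C$ is the capacity of one measurement, attained by a uniform phase.

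Let $G_n$ be the closure in $\mathbb T^n$ of $\{(\beta x,\dots,\beta^nx):x\in\mathbb R\}$. Let $A_n$ be the value of (2) when $\Theta$ has the Haar distribution on the group $G_n$. Any $k$ consecutive coordinates of $\Theta$ are Haar distributed on $G_k$, and the channel is memoryless. Hence $A_n$ is subadditive. Define

$$C_\beta=\lim_n\frac{A_n}{n}=\inf_n\frac{A_n}{n}\le C,\qquad I_n=I\big(U_1;Y_1^n(U_1)\big).$$

We call the range *recoverable* if there is a Borel map $\Psi$ such that, for every real $x$,

$$\Psi\big(Y_1(x),Y_2(x),\dots\big)=x\quad\text{almost surely}.$$

### B. Recovery threshold

**Theorem 1.** For every real $\beta$ with $b=|\beta|>1$ and every i.i.d. noise with $C<\infty$:

1. $\displaystyle\lim_{n\to\infty}I_n/n=\min\{\log b,\;C_\beta\}$.
2. The range is recoverable if $\log b<C_\beta$, and is not recoverable if $\log b>C_\beta$.
3. If $\beta$ is transcendental, then $C_\beta=C$.

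*Proof:* See Appendix A. ∎

*Remark:* The pattern does not depend on the noise. For any positive rational $R$, the single ratio $e^R$ works for every noise with $R<C<\infty$.

### C. Information across scales

Random ranges are always independent of the noise. Two symmetries of (1) will be used repeatedly.

- *Translation.* Adding a known constant to the range transforms the observations bijectively. It changes neither information nor estimation error.
- *Scaling.* Observing $X$ at the indices $\mathcal J$ is the same experiment as observing $\beta^kX$ at the indices $\mathcal J-k$.

**Lemma 1.** Fix an index set $\mathcal J$ and write $\mathcal I(X)=I(X;(Y_i(X))_{i\in\mathcal J})$. For independent $X,X'$,

$$\mathcal I(X)\le\mathcal I(X+X')\le\mathcal I(X)+I(X';X+X').\tag{3}$$

Consequently,

$$\mathcal I(U_{\ell'})\le\mathcal I(U_\ell)+\log(1+\ell'/\ell).\tag{4}$$

Also $I_n\le A_n$.

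*Proof:* Let $Y$ be the observations of $X+X'$. Then $\mathcal I(X+X')=I(X';Y)+I(X;Y|X')$. The last term is $\mathcal I(X)$ by translation. The first lies between $0$ and $I(X';X+X')$ by data processing. This proves (3).

For independent $U_\ell,U_{\ell'}$, it follows that
$$\mathcal I(U_{\ell'})\le\mathcal I(U_\ell+U_{\ell'})\le\mathcal I(U_\ell)+h(U_\ell+U_{\ell'})-\log\ell .$$
Since $h(U_\ell+U_{\ell'})\le\log(\ell+\ell')$, we get (4). Finally, the first inequality of (3) holds on $G_n$ for the same reason. Taking the added variable to be Haar distributed gives $I_n\le A_n$. ∎

**Lemma 2.** Add to each $Z_i$ an independent wrapped Gaussian of variance $\tau$. The new noise is regular, and its capacity $C^\tau$ tends to $C$ as $\tau\to0$. For every input law, the information (2) decreases by an amount between $0$ and $n(C-C^\tau)$.

*Proof:* The wrapped Gaussian density has a Lipschitz logarithm. Any mixture of its translates has the same property, with the same constant. Jensen's inequality gives $C^\tau\le C$. The smoothed densities converge to $p$ in $L^1$, so Fatou's lemma gives $\liminf C^\tau\ge C$. Added noise lowers the information, and it also lowers $\operatorname{Ent}u$. The last claim therefore follows from (2). ∎

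The quantity $A_n-I_n$ measures what $n$ phases reveal about the integer part of a very large range. The next theorem says that a fixed fraction of it remains new to any observer who is uncertain at every scale.

**Theorem 2.** Let $0<\eta\le1$, and let $D$ be an integer with $D\ge\sqrt{2/\eta}$. There are $\kappa\in(0,1)$ and $\kappa'<\infty$, depending only on $\eta$ and $D$, with the following property.

Fix $\beta$, $n$ and a regular noise, and let $m$ be sufficiently large in terms of these and of $\eta,D$. Put $X=U_{D^m}$, $V_k=\lfloor X/D^k\rfloor$ and $W=Y_1^n(X)$. Let $O$ be any observation that is conditionally independent of $W$ given $X$ and satisfies

$$\mathbf E\operatorname{Var}(X\mid V_k,O)\ge\eta D^{2k},\qquad 1\le k\le m.\tag{5}$$

Then

$$I(V_0;W\mid O)\ge\kappa\,(A_n-I_n)-\kappa'.\tag{6}$$

*Proof:* See Appendix B. ∎

*Remark:* The information $A_n-I_n$ may be spread thinly over arbitrarily many scales. Even a tiny additive loss at each scale would destroy (6). In the proof, the loss at one scale is a small multiple of the gain at the preceding scale, so it is absorbed in the sum.

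### D. Algebraic ratios

Let $C^{(a)}$ be the information in one measurement of a phase that is uniform on $\{0,1/a,\dots,(a-1)/a\}$.

**Proposition 1.** Let $\beta$ be algebraic, with primitive minimal polynomial $a_0+a_1z+\dots+a_dz^d\in\mathbb Z[z]$ and conjugates $\beta_1,\dots,\beta_d$. Let $\mathrm{Mah}(\beta)=|a_d|\prod_i\max(1,|\beta_i|)$ be its Mahler measure.

1. If no Fourier coefficient of the law of $Z$ vanishes, then $C_\beta<C$.
2. $C_\beta\ge\max\{C^{(|a_0|)},C^{(|a_d|)}\}$.
3. For wrapped Gaussian noise of deviation $\sigma$, $\liminf_{\sigma\to0}C_\beta\ge\log\mathrm{Mah}(\beta)$.

*Proof:* The group $G_n$ is the annihilator of the integer vectors $\mathbf k$ with $\sum k_i\beta^i=0$. By Gauss's lemma, these correspond to the multiples of the minimal polynomial in $\mathbb Z[z]$.

1) On $G_{d+1}$ we have $\sum a_i\Theta_{i+1}=0$. The output phases therefore have a nonzero Fourier coefficient at $(a_0,\dots,a_d)$. So $\operatorname{Ent}u>0$ in (2), and $C_\beta\le A_{d+1}/(d+1)<C$.

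2) Each such $\mathbf k$ has $a_d\mid k_n$, so $(0,\dots,0,1/a_d)\in G_n$. Write the Haar vector as $\Theta=\Theta'+(0,\dots,0,\xi)$, where $\Theta'$ is Haar distributed and $\xi$ is independent and uniform on the multiples of $1/a_d$. If $Y_1^n$ denotes the outputs, then
$$A_n-A_{n-1}=I(\Theta',\xi;Y_n\mid Y_1^{n-1})\ge I(\xi;Y_n\mid\Theta',Y_1^{n-1})=C^{(|a_d|)}.$$
The same argument applies to the first coordinate and $a_0$.

3) Consider the group of $\theta\in\mathbb T^{\mathbb Z}$ with $\sum_ia_i\theta_{k+i}=0$ for all $k$. Its Haar measure projects to that of $G_n$. Yuzvinskii's formula states that the shift on this group has entropy $\log\mathrm{Mah}(\beta)$ with respect to Haar measure [15]. Hence the entropy rate $h_r$ of the process $\xi_i=\lfloor2^r\{\Theta_i\}\rfloor$ tends to $\log\mathrm{Mah}(\beta)$ as $r\to\infty$. Now
$$A_n\ge H(\xi_1^n)-nH(\xi_1|Y_1)\ge n\big(h_r-H(\xi_1|Y_1)\big).$$
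For fixed $r$, $H(\xi_1|Y_1)\to0$ as $\sigma\to0$. ∎

**Corollary 1.** Let the noise be wrapped Gaussian. Let $\sigma_{\rm Sh}$ be the deviation at which $C=\log b$. Let $\sigma^*$ be the supremum of the deviations at which the range is recoverable, or $0$ if there are none.

1. $\sigma^*\le\sigma_{\rm Sh}$, with equality if and only if $\beta$ is transcendental.
2. $\sigma^*>0$ if $b$ is neither a Pisot number nor a Salem number.
3. $\sigma^*=0$ if $b$ is a Pisot number, in particular an integer.

*Proof:* The capacity decreases continuously and strictly from $\infty$ to $0$ as $\sigma$ grows. Theorem 1 gives $\sigma^*\le\sigma_{\rm Sh}$, with equality for transcendental $\beta$. For algebraic $\beta$, Proposition 1 gives $C_\beta<\log b$ for $\sigma\ge\sigma_{\rm Sh}$. By Lemma 2 this persists for slightly smaller $\sigma$, which proves part 1.

For algebraic $\beta$, $\mathrm{Mah}(\beta)>b$ unless $b$ is Pisot or Salem. So part 2 follows from Proposition 1.

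If $b$ is Pisot, then $\sum_{i\ge1}\|\beta^i\|<\infty$. By regularity, the observations of $x=0$ and $x=1$ have equivalent laws. This is the homoclinic obstruction of [10]. ∎

*Remark:* With $\sigma$ in radians, $C\ge\log(\sqrt{2\pi/e}/\sigma)$, because wrapping does not increase entropy. Thus the ratio $e$ tolerates $\sigma=0.55$, while the ratios $2$ and $3$ tolerate no Gaussian noise at all.

Rational ratios can come close to the Shannon threshold. A ratio $a/a'>1$ in lowest terms works whenever $\log(a/a')<C^{(a)}$. Moreover $C^{(a)}\to C$ as $a\to\infty$, by Riemann sums for regular noise and by Lemma 2 in general.

## III. Frequency Design

Let the band be $[f_L,f_L+B]$. Write a frequency as $f_L+Bg$, with *offset* $g\in[0,1]$. With $x=Bq/c$ and $\theta=f_Lq/c$, its measured phase is

$$\theta+gx+Z \bmod 1.$$

We treat $\theta$ as unknown and use no side information. A repeated frequency is measured with independent noise each time. An outlier is an error $|\hat q-q|\ge c/(2B)$, that is, $|\hat x-x|\ge1/2$.

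The target range is $0\le x\le M=b^N$. Theorem 1 will show that $N$ geometric frequencies reduce it to a list of at most $e^{\varepsilon N}$ candidates, for any $\varepsilon>0$. A small set of guard frequencies then selects the right one.

### A. Guard frequencies for outlier suppression

Fix an integer $K\ge256$, and put

$$Q=\lceil2N\log b\rceil,\qquad r_0=\lceil\log_K(8Q^2)\rceil .$$

Take the offsets $\{K^r/P\}$ for all primes $P\in(Q,2Q]$ and all $0\le r\le r_0$. By the prime number theorem their number, with multiplicity, is

$$N_g=(4+o(1))\,N\log b/\log K .$$

The *guard set* consists of these offsets together with $N_g$ copies each of $0$ and $1$.

The next argument follows Justesen's idea [16] of using all members of a family of inner codes, most of which are good. Primes were used to build sets with small Fourier coefficients by Ajtai et al. [17].

**Proposition 2.** Let $N$ be large. For every $\alpha\in\mathbb T$ and every real $t$ with $1/2\le|t|\le M$, at least $N_g/40$ guard offsets satisfy $\|\alpha+gt\|\ge1/(8K)$.

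*Proof:* Put $\tau=1/(8K)$. The copies of $0$ or $1$ suffice unless $\|\alpha\|<\tau$ and $\|\alpha+t\|<\tau$. In that case $t$ is within $2\tau$ of an integer $n$ with $0<|n|\le M+1$, and $\|\alpha+gt\|\ge\|gn\|-3\tau$. So it is enough to count the pairs $(P,r)$ with $\|K^rn/P\|\ge1/(2K)$.

Let $e_r\in[-1/2,1/2)$ represent $K^rn/P$ modulo one, and put $d_r=Ke_r-e_{r+1}$. Then $d_r$ is an integer with $|d_r|\le(K+1)/2$. It vanishes if both $|e_r|$ and $|e_{r+1}|$ are less than $1/(2K)$. Also,

$$e_0=\sum_{r<r_0}d_rK^{-r-1}+K^{-r_0}e_{r_0}.\tag{7}$$

Call $P$ *bad* if, for some integer $n$ not divisible by $P$, fewer than $r_0/16$ of $e_0,\dots,e_{r_0}$ have modulus at least $1/(2K)$. The string $d_0,\dots,d_{r_0-1}$ then has at most $r_0/8$ nonzero entries. The number of such strings is at most
$$2^{r_0}(K+1)^{r_0/8}\le K^{3r_0/8}=O(Q^{3/4}).$$

By (7), two values of $e_0$ with the same string differ by at most $1/(8Q^2)$. Reduced fractions with distinct prime denominators at most $2Q$ differ by at least $1/(4Q^2)$. Distinct bad primes therefore give distinct strings, and there are $O(Q^{3/4})$ bad primes.

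The interval $(Q,2Q]$ contains $(1+o(1))Q/\log Q$ primes. At most $\log(M+1)/\log Q=(1/2+o(1))Q/\log Q$ of them divide the given $n$. Each remaining prime that is not bad supplies at least $r_0/16$ pairs. The total is at least $(1/32-o(1))N_g$. ∎

### B. Algorithm

Table I gives the design. Its geometric part has ratio $-b$, so successive frequencies approach opposite edges of the band. This alternating placement is taken from the min-error permutation of [1].

**Table I. The guarded geometric pattern**

| Step | Rule |
|---|---|
| Input | A band $[f_L,f_L+B]$, a transcendental $b>1$, and integers $K\ge256$ and $N$. |
| 1 | For $1\le i\le N$, take the offset $b^{-i}$ if $i$ is even and $1-b^{-i}$ if $i$ is odd. |
| 2 | Add the guard set. |
| Output | The frequencies $f_L+Bg$, for ranges $0\le q\le b^Nc/B$. |

**Theorem 3.** Let the noise density be positive and Lipschitz on $\mathbb T$, with no period other than the integers. Let $b>1$ be transcendental with $\log b<C$, and put $\delta=12\log b/\log K$. As $N\to\infty$, Table I uses $N'=(1+\delta+o(1))N$ frequencies, and the following hold.

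1. There are an estimator and a constant $\gamma>0$ such that, for all large $N$ and all $q\in[0,b^Nc/B]$,
$$\Pr\big(|\hat q-q|\ge c/(2B)\big)\le e^{-\gamma N}.$$
2. With $\bar f$ the mean frequency,
$$\sum(f-\bar f)^2\ge\frac{N'B^2}{4(1+\delta+o(1))}.$$
3. Conversely, any $N'$ frequencies in the band have $\sum(f-\bar f)^2\le N'B^2/4$. If they admit outlier probability at most $P_e$ throughout $[0,Mc/B]$, then $(1-P_e)\log M\le N'C+\log2$.

*Proof:* See Appendix C. ∎

*Remark:* The range exponent $(\log M)/N'$ tends to $(\log b)/(1+\delta)$, which can be made arbitrarily close to $C$. The moderate-noise MSE expression of [1] equals $c^2\sigma^2/\big(4\pi^2\sum(f-\bar f)^2\big)$. By part 2, the same design brings that expression within a factor $1+\delta+o(1)$ of its minimum.

## IV. Conclusion and Discussion

We have determined how much i.i.d. phase noise a geometric frequency pattern can withstand.

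- For noise of finite capacity, the threshold for recovery from the infinite sequence is $\log|\beta|=C_\beta$.
- Every transcendental ratio attains the Shannon threshold. Under wrapped Gaussian noise, no algebraic ratio does.
- Under the noise assumptions of Theorem 3, guard frequencies give a search-free finite design that approaches the best range exponent with exponentially few outliers.

The results are asymptotic. Theorem 1 gives no rate of convergence, and small $\delta$ requires a very large $K$. We have not decided recovery at $\log|\beta|=C_\beta$, or whether Salem ratios tolerate any Gaussian noise. We also have not shown that the guard set can be omitted from Theorem 3, or that its estimator can be made to run in polynomial time.

## Appendix A: Proof of Theorem 1

If $\beta$ is transcendental, Kronecker's theorem gives $G_n=\mathbb T^n$. Then $A_n=nC$, which proves part 3.

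For parts 1 and 2, assume until Step 5 that the noise is regular. For $|x|\le\ell$, the law of $Y_{\le0}(x)$ has a density with respect to the law of $Y_{\le0}(0)$. The logarithm of this density is bounded in modulus by

$$\Lambda\ell\sum_{i\le0}b^i<\infty.\tag{8}$$

Hence $F(\ell)=I(U_\ell;Y_{\le0}(U_\ell))$ is finite. Scaling and translation give $I(U_\ell;Y_{\le n})=F(b^n\ell)$. The observations are conditionally independent given the range, so

$$I_n\le F(b^n)\le I_n+F(1).\tag{9}$$

By (4), $F(b^n)\le F(1)+\log(1+b^n)$. Together with $I_n\le A_n$, this gives

$$\limsup_n I_n/n\le\min\{\log b,C_\beta\}.\tag{10}$$

Put
$$\iota=\liminf_n I_n/n,\qquad v(\ell)=\mathbf E\operatorname{Var}\big(U_\ell\mid(Y_i)_{i\in\mathbb Z}\big).$$
Scaling gives $v(b\ell)=b^2v(\ell)$.

**Step 1: if $v(1)>0$, then $\iota\ge C_\beta$.** For $1\le\ell<b$, revealing whether $U_\ell<1$ shows that $v(\ell)\ge v(1)/\ell$. By scaling,
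$$v(\ell)\ge\eta\ell^2\quad\text{for all }\ell>0,\qquad \eta=v(1)/b^3.$$

Choose $D$ as in Theorem 2, and let $X=U_{D^m}$ and $O=Y_{\le0}(X)$. Given $V_k$, the variable $X$ is uniform on an interval of length $D^k$. The observation $O$ is part of the two-sided sequence. So the left side of (5) is at least $v(D^k)\ge\eta D^{2k}$, and Theorem 2 applies.

By the chain rule,
$$F(b^nD^m)-F(D^m)=I(X;W|O)=I(V_0;W|O)+I(X;W|V_0,O).$$
By translation, the last term equals $F(b^n)-F(1)$, which is at least $I_n-F(1)$. The term before it is bounded below by (6).

For $D^m\le\ell<D^{m+1}$, inequality (4) gives
$$F(b^n\ell)\ge F(b^nD^m)-\log2,\qquad F(\ell)\le F(D^m)+\log(1+D).$$
Thus there is a constant $\kappa''$, independent of $n$, such that

$$F(b^n\ell)-F(\ell)\ge(1-\kappa)I_n+\kappa A_n-\kappa''\qquad\text{for all }\ell\ge\ell_0(n).\tag{11}$$

Keep $n$ fixed and iterate (11). By (9), $\iota=\liminf_NF(b^N)/N$, so
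$$n\iota\ge(1-\kappa)I_n+\kappa A_n-\kappa''.$$
Divide by $n$ and let $n\to\infty$. We obtain $\iota\ge(1-\kappa)\iota+\kappa C_\beta$. Since $\iota$ is finite, $\iota\ge C_\beta$.

**Step 2: if $v(1)=0$, the range is recoverable.** Let $X$ be uniform on $[-b^k/2,b^k/2]$. Since $v(b^k)=0$, the variable $X$ is almost surely a function of $(Y_{\le0}(X),Y_{\ge1}(X))$.

By (8), the same function returns $X$ almost surely when $Y_{\le0}(X)$ is replaced by $Y_{\le0}(0)$. The latter is independent of $(X,Y_{\ge1}(X))$. By Fubini's theorem we may fix its value. This gives a Borel map $\psi_k$ of $Y_{\ge1}$ that recovers almost every $x$ in the interval. Then $\psi=\limsup_k\psi_k$ recovers almost every real $x$.

Let $T_t$ add $\beta^it$ to the $i$th phase, and define
$$\Psi(y)=\int_0^1\big(\psi(T_ty)-t\big)\,dt,$$
with value $0$ if the integral does not converge. Since $T_tY(x)=Y(x+t)$, Fubini's theorem shows that $\Psi$ recovers every $x$ almost surely.

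**Step 3: if the range is recoverable, then $\iota\ge\log b$.** This step does not use regularity. By martingale convergence, $\mathbf E[U_b|Y_1^d]\to U_b$ in $L^1$ as $d\to\infty$. For $1\le\ell<b$, the density of $U_\ell$ is at most $b$ times that of $U_b$. The same estimators therefore converge in $L^1$ for $U_\ell$, uniformly in $\ell$.

By Fano's inequality, $Y_1^d$ carries at least $\log2-\varepsilon_d$ nats about which half of $[0,\ell)$ contains $U_\ell$. Here $\varepsilon_d\to0$ uniformly in $\ell\in[1,b)$.

Let $B_k=\lfloor2^kU_1\rfloor$ and $i_k=\lceil k\log2/\log b\rceil$. Given $B_k$, the variable $\beta^{i_k}U_1$ is uniform on an interval whose length lies in $[1,b)$. Scaling and translation give
$$I(B_{k+1};Y_1^n|B_k)\ge\log2-\varepsilon_d\qquad\text{whenever }i_k+d\le n.$$
At least $(n-d)\log b/\log2$ values of $k\ge0$ qualify. Sum over them, let $n\to\infty$, and then let $d\to\infty$.

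**Step 4: conclusion for regular noise.** Steps 1–3 show that $\iota\ge C_\beta$ or $\iota\ge\log b$. With (10), this proves part 1. If $\log b<C_\beta$, then (10) and Step 1 force $v(1)=0$, so the range is recoverable.

**Step 5: general noise.** By Lemma 2, smoothing changes each of $I_n/n$ and $A_n/n$ by at most $C-C^\tau$. Part 1 follows on letting $\tau\to0$.

If $\log b<C_\beta$, the same inequality holds for the smoothed noise when $\tau$ is small. The observer can add this noise and recover $x$. Averaging the recovered value over the added noise gives a deterministic $\Psi$.

Conversely, if the range is recoverable, Step 3 and $I_n\le A_n$ give $\log b\le C_\beta$. ∎

## Appendix B: Proof of Theorem 2

We use two elementary bounds. If $f,g$ are probability densities with $|\log(f/g)|\le a$, then

$$\frac12\int\frac{(f-g)^2}{\max(f,g)}\le\mathrm{KL}(f\|g)\le(4+a)\int(\sqrt f-\sqrt g)^2.\tag{12}$$

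The left bound is Taylor's formula for $f\log(f/g)-f+g$ as a function of $f$. For the right bound, put $w=\log(f/g)$. Then $\mathrm{KL}(f\|g)\le\int(f-g)w$, and
$$(f-g)w=(\sqrt f-\sqrt g)^2\,w\coth(w/4)\le(4+|w|)(\sqrt f-\sqrt g)^2.$$

The flow $T_t$, which adds $\beta^it$ to the $i$th phase, preserves the measure on $\Omega$. For a function $u$ on $\Omega$ and a measure $\mu$ on $\mathbb R$, write
$$u^t=u\circ T_{-t},\qquad u*\mu=\int u^t\,\mu(dt).$$
A prime denotes differentiation along the flow. Let $\phi=\prod_{i\le n}p(z_i|s_i)$. A range with law $\mu$ produces the output density $\phi*\mu$.

Let $L_\lambda(t)=e^{-|t|/\lambda}/(2\lambda)$ be the Laplace density. Set
$$\rho^2=8eD^2/\eta,\qquad\lambda_k=\rho D^{k+1}.$$
Define successive smoothings of $\phi$ and their normalized Fisher informations by

$$u_{-1}=\phi*\mathrm{Law}(U_1),\qquad u_k=u_{k-1}*L_{\lambda_k},\qquad J_k=\lambda_k^2\int\frac{(u_k')^2}{u_k}\quad(k\ge0).$$

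Regularity makes $\phi$ bounded above and below by positive constants, and Lipschitz along the flow. So each $u_k$ with $k\ge0$ has two bounded continuous derivatives along the flow.

Since $|L_\lambda'|=L_\lambda/\lambda$ almost everywhere, we have $|u_k'|\le u_k/\lambda_k$. Therefore

$$J_k\le1,\qquad|\log(u_k^t/u_k)|\le|t|/\lambda_k.\tag{13}$$

For $k\ge1$ we have $u_k''=u_{k-1}'*L_{\lambda_k}'$. The Cauchy–Schwarz inequality gives
$$(u_k'')^2\le\lambda_k^{-2}\,u_k\cdot\Big(\frac{(u_{k-1}')^2}{u_{k-1}}*L_{\lambda_k}\Big).$$
Dividing by $u_k$ and integrating,

$$\int\frac{(u_k'')^2}{u_k}\le\frac{D^2J_{k-1}}{\lambda_k^4}.\tag{14}$$

**Step 1: the $J_k$ account for $A_n-I_n$.** The average relative entropy from a family of densities to a fixed density is smallest when the fixed density is their mixture. Hence
$$\operatorname{Ent}u_k-\operatorname{Ent}u_{k+1}=\int\mathrm{KL}(u_k^t\|u_{k+1})L_{\lambda_{k+1}}(t)\,dt\le\int\mathrm{KL}(u_k^t\|u_k)L_{\lambda_{k+1}}(t)\,dt.$$

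Integrating $(\sqrt{u_k})'$ along the flow gives
$$\int\big(\sqrt{u_k^t}-\sqrt{u_k}\big)^2\le\frac{t^2J_k}{4\lambda_k^2}.$$
The second and third absolute moments of $L_\lambda$ are $2\lambda^2$ and $6\lambda^3$. With (12) and (13), we obtain

$$\operatorname{Ent}u_k-\operatorname{Ent}u_{k+1}\le\big(2D^2+\tfrac32D^3\big)J_k\le4D^3J_k.\tag{15}$$

Let $\xi$ have density $L_{\lambda_0}$ and be independent of $U_1$. Put $h_0=h(\xi+U_1)=I(\xi;\xi+U_1)$. This is finite and depends only on $\eta$ and $D$. By (2) and (3),
$$nC-\operatorname{Ent}u_0\le I_n+h_0.$$

Next map the measure $\mathrm{Law}(U_1)*L_{\lambda_0}*\dots*L_{\lambda_m}$ to $\mathbb T^n$ by $t\mapsto(\beta^it)_{i\le n}$. For $\mathbf k\in\mathbb Z^n$ put $\omega=\sum k_i\beta^i$. The Fourier coefficient of the image at $\mathbf k$ is $1$ if $\omega=0$. Otherwise its modulus is at most $(1+4\pi^2\omega^2\lambda_m^2)^{-1}$, which tends to $0$. So the images converge weakly to Haar measure on $G_n$.

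The function $\phi$ is bounded and continuous in the phases. Thus $u_m$ converges pointwise and boundedly to the output density of the Haar input, and $nC-\operatorname{Ent}u_m\to A_n$. Summing (15), we find that for all large $m$,

$$4D^3\sum_{k=0}^{m-1}J_k\ge A_n-I_n-h_0-1.\tag{16}$$

**Step 2: a difference of means is visible in the output.** Let $k\ge1$ and $s=D^{k+1}$. Let $\mu,\nu$ be probability measures on a common interval of length $s$, and let $d$ be the mean of $\mu$ minus the mean of $\nu$. We claim that

$$\mathrm{KL}(\phi*\mu\|\phi*\nu)\ge\frac1{2e}\Big(\frac{d^2}{2\rho^2s^2}J_k-\frac{eD^2}{\rho^4}J_{k-1}\Big).\tag{17}$$

By invariance under the flow, we may take the interval to be $[0,s]$. Write
$$u=u_k,\qquad f=u*\mu,\qquad g=u*\nu,\qquad\|w\|_u^2=\int w^2/u.$$
Convolutions along the flow commute. Hence $f$ and $g$ are obtained from $\phi*\mu$ and $\phi*\nu$ by the same Markov kernel. Since $s\le\lambda_k$, (13) gives $f,g\le eu$. Data processing and (12) yield

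$$\mathrm{KL}(\phi*\mu\|\phi*\nu)\ge\mathrm{KL}(f\|g)\ge\frac1{2e}\|f-g\|_u^2.\tag{18}$$

Taylor's formula reads
$$u^t=u-tu'+\int_0^t(t-r)(u'')^r\,dr.$$
For $0\le r\le s$, (13) gives $\|(u'')^r\|_u\le\sqrt e\,\|u''\|_u$. Integrate Taylor's formula against $\mu$ and $\nu$ and subtract. This gives
$$\|f-g+du'\|_u\le\sqrt e\,s^2\|u''\|_u.$$
Consequently,
$$\|f-g\|_u^2\ge\tfrac12d^2\|u'\|_u^2-es^4\|u''\|_u^2.$$
Now (14), (18) and $\lambda_k=\rho s$ prove (17).

**Step 3: summation over scales.** Let $\mu_k$ be the conditional law of $X$ given $(V_k,O)$. By conditional independence, the corresponding density of $W$ is $\phi*\mu_k$. The variable $V_{k+1}$ is a function of $V_k$, and $V_m$ is constant. The chain rule therefore gives

$$I(V_0;W|O)=\sum_{k=0}^{m-1}\mathbf E\,\mathrm{KL}(\phi*\mu_k\|\phi*\mu_{k+1}).\tag{19}$$

Both $\mu_k$ and $\mu_{k+1}$ are supported on the interval of length $s=D^{k+1}$ specified by $V_{k+1}$. The difference $d_k$ of their means is a martingale increment. By (5) and $D^2\ge2/\eta$,
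$$\mathbf E d_k^2=\mathbf E\operatorname{Var}(X|V_{k+1},O)-\mathbf E\operatorname{Var}(X|V_k,O)\ge\eta s^2-D^{2k}\ge\eta s^2/2.$$

By (17) and the choice of $\rho$, the term of (19) with index $k\ge1$ is at least
$$\frac{\eta}{16e\rho^2}\,(2J_k-J_{k-1}).$$
The term with $k=0$ is nonnegative, and $J_0\le1$. Hence
$$I(V_0;W|O)\ge\frac{\eta}{16e\rho^2}\Big(\sum_{k=0}^{m-1}J_k-2\Big).$$
Combining this with (16) proves (6), with $\kappa=\eta/(64e\rho^2D^3)$ and $\kappa'=h_0+2$. ∎

## Appendix C: Proof of Theorem 3

The noise is regular. Put $\beta=-b$ and $M=b^N$. The $i$th geometric phase is
$$\varphi_i=\theta_{i\bmod2}+\beta^{-i}x+Z_i,\qquad\theta_0=\theta,\quad\theta_1=\theta+x.$$
Implied constants below depend only on $p$, $b$ and $K$.

**Step 1: the total likelihood is subexponential.** Define
$$R(t)=\prod_{i=1}^N\frac{p(Z_i-\beta^{-i}t)}{p(Z_i)},\qquad\Sigma=\int_{-M}^MR(t)\,dt.$$
Then $R(0)=1$, and $\log R$ is Lipschitz with constant $\Lambda/(b-1)$.

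Let $X$ be uniform on $[-2M,2M]$. The variable $\beta^{-N-1}X$ is uniform on an interval of length $4/b$. By scaling, (4) and Theorem 1, the phases $(\beta^{-i}X+Z_i)_{1\le i\le N}$ carry $N\log b+o(N)$ nats about $X$. By definition, this information equals
$$\log(4M)-\mathbf E\log\int_{-2M-X}^{2M-X}R(t)\,dt.$$
So the expectation is $o(N)$.

The interval of integration contains $[0,1]$ or $[-1,0]$. The integral is therefore bounded below by a positive constant. It is at least $\Sigma$ on the event $|X|\le M$, which has probability $1/2$ and is independent of the noise. Hence $\mathbf E\log\Sigma\le o(N)$.

Changing one $Z_i$ changes $\log\Sigma$ by at most $\Lambda$. By McDiarmid's inequality [18], $\log\Sigma$ exceeds its mean by $a$ with probability at most $\exp(-2a^2/(N\Lambda^2))$. For fixed $\varepsilon>0$ and large $N$, it follows that

$$\Pr(\Sigma>e^{\varepsilon N})\le e^{-\varepsilon^2N/(2\Lambda^2)}.\tag{20}$$

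**Step 2: a short list.** Let $\mathcal G=N^{-1}\mathbb Z\cap[0,M]$. For each pair $(\alpha_0,\alpha_1)$ of multiples of $1/N$ in $\mathbb T$, put
$$\mathcal L(y)=\prod_{i=1}^Np(\varphi_i-\alpha_{i\bmod2}-\beta^{-i}y),\qquad y\in\mathcal G.$$
Enter $(\alpha_0,y)$ in the list if $\mathcal L(y)\ge e^{-2\varepsilon N}\sum_{y'\in\mathcal G}\mathcal L(y')$. The list has at most $N^2e^{2\varepsilon N}$ entries.

For a pair within $1/N$ of $(\theta_0,\theta_1)$ in each coordinate,
$$\mathcal L(y)=e^{O(1)}R(y-x)\prod_ip(Z_i).$$
The Lipschitz bound on $\log R$ gives $\sum_{y\in\mathcal G}R(y-x)=O(N\Sigma)$. Thus, if $\Sigma\le e^{\varepsilon N}$ and $N$ is large, the list contains an entry within $1/N$ of $(\theta,x)$ in each coordinate.

**Step 3: selection by the guard set.** Output the entry with the largest likelihood for the guard measurements. There are $O(N)$ of these measurements. So the entry just found has likelihood ratio at least $e^{-O(1)}$ relative to the true $(\theta,x)$.

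Since $p$ has no non-integer period, compactness gives a $\varrho<1$ such that
$$\int\sqrt{p(z)p(z-t)}\,dz\le\varrho\qquad\text{whenever }\|t\|\ge1/(8K).$$
For all other $t$ the integral is at most $1$.

The guard noise is independent of the list. Condition on the list, and consider an entry with $|y-x|\ge1/2$. By Proposition 2, the square root of its likelihood ratio has expectation at most $\varrho^{N_g/40}$. Markov's inequality, the union bound and (20) bound the outlier probability by
$$e^{-\varepsilon^2N/(2\Lambda^2)}+O\big(N^2e^{2\varepsilon N}\varrho^{N_g/40}\big).$$
Since $N_g$ is proportional to $N$, a small fixed $\varepsilon$ makes this exponentially small, uniformly in $(\theta,x)$. This proves part 1.

**Step 4: spread and converse.** The geometric offsets converge alternately to $0$ and $1$ at a geometric rate. Their sum of squared deviations from any point is therefore at least $N/4-O(1)$. This proves part 2.

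For part 3, a distribution on an interval of length $B$ has variance at most $B^2/4$. Finally, take $x$ uniform on the integers in $[0,M]$. Rounding identifies $x$ whenever there is no outlier. By (2), the measurements carry at most $N'C$ nats, so Fano's inequality gives $(1-P_e)\log M\le N'C+\log2$. ∎
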